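# On the sum of m-accretive operators and its convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in a uniformly convex and uniformly smooth Banach space, two m-accretive operators have an m-accretive sum whenever their domains satisfy the Attouch–Brezis condition. If the difference of the domains is absorbing, the sum is also stable under bounded convergence, at a rate governed by the modulus of smoothness. These conclusions hold in all closed subspaces of $\ell^2(X)$ if and only if $X$ is uniformly convex and uniformly smooth.

2020 *Mathematics Subject Classification.* Primary 47H06; Secondary 47H20, 46B20.

*Key words and phrases.* Accretive operator, bounded convergence, nonlinear semigroup, qualification condition, uniform convexity, uniform smoothness.

## 1. Introduction

Outside Hilbert spaces the theory of maximal monotone operators splits in two. Monotone operators take their values in the dual space. The m-accretive operators act in the space itself, and they are the ones that generate semigroups of contractions ([4], [12]). For each class one needs to know when a sum stays in the class, and when it depends continuously on its terms.

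For monotone operators on reflexive spaces both questions have good answers. Rockafellar [19] proved that $A+B$ is maximal when $\operatorname{dom}A$ meets the interior of $\operatorname{dom}B$. This assumption was later weakened to the Attouch–Brezis condition, which asks that $\mathbb R_+(\operatorname{dom}A-\operatorname{dom}B)$ be a closed linear subspace ([1], [3], [20]). Reflexivity cannot be omitted ([6], [21]). Following [2], [15] and [16], Penot and Zălinescu [17] proved that addition is continuous for bounded convergence when this subspace is the whole space. Their proof represents the operators by convex functions.

That method does not carry over to accretive operators, whose defining inequality involves a nonlinear duality mapping. Kato [12] treated relatively bounded perturbations. Prüss [18] obtained the analogue of Rockafellar's theorem in uniformly convex and uniformly smooth spaces, and we know of no weaker condition on the domains in this setting. The interiority condition is much more restrictive here than in a Hilbert space: in $L^p(0,1)$ with $1<p<\infty$, $p\ne2$, it forces one of the operators to be everywhere defined (Proposition 5.3).

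In this paper we prove the accretive counterparts of both theorems in uniformly convex and uniformly smooth spaces: the sum theorem under the Attouch–Brezis condition (Theorem 3.4) and the convergence theorem of Penot and Zălinescu (Corollary 4.3). The latter comes with a rate, which also applies to the semigroups and is optimal for the operators in $\ell^p$. We also treat graph convergence, under a uniform qualification condition. Theorem 5.2 shows that the two geometric assumptions are exactly what is needed for the convergence theorem to hold in all closed subspaces of $\ell^2(X)$.

Two observations replace the convex representation. By an inequality of Bruck [9], the bounded pieces of the domain of an m-accretive operator are approximately convex, uniformly over all operators. And the accretivity inequalities bound a value $b$ of one operator when they are tested at two points whose difference is displaced in the direction of $b$ itself.

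## 2. A substitute for convex representations

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $U$. Operators are identified with their graphs in $X\times X$, which carries the maximum norm. An operator $A$ is *accretive* if $\|x-x'\|\le\|x-x'+t(a-a')\|$ for all $(x,a),(x',a')\in A$ and $t>0$. It is *m-accretive*, written $A\in\mathfrak A(X)$, if in addition $I+A$ is onto. The resolvents $T^A_t:=(I+tA)^{-1}$ are then nonexpansive maps on $X$, pointwise continuous in $t>0$, and $\|T^A_tx-x\|\le t\|a\|$ for $(x,a)\in A$. We put $A^h:=A(\cdot-h)$.

Let $d_R(A,A')$ be the least $\varepsilon\in[0,\infty]$ such that every point of either graph of norm at most $R$ is at distance at most $\varepsilon$ from the other graph. *Bounded convergence* $(A_n)\xrightarrow{b}A$ means that $d_R(A_n,A)\to0$ for every $R$. *Graph convergence* in $\mathfrak A(X)$ means that $d(w,A_n)\to0$ for every $w\in A$. It is equivalent to pointwise convergence of the resolvents for one, or for every, $t>0$.

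Suppose that $X$ is smooth. Let $j(x)$ be the derivative of the norm at $x\ne0$, let $j(0):=0$, and let $Jx:=\|x\|j(x)$. Accretivity then reads $\langle a-a',j(x-x')\rangle\ge0$, so it is preserved by sums.

We use the following classical facts about a uniformly smooth space ([4], [12]).

* The space is reflexive and $J$ is uniformly continuous on bounded sets.
* Every $A\in\mathfrak A(X)$ is *demiclosed*: if $(x_n,a_n)\in A$, $x_n\to x$ and $a_n\rightharpoonup a$, then $(x,a)\in A$.
* If $S^A$ is the semigroup generated by $-A$ and $(x,a)\in A$, then $u(t):=S^A(t)x$ is $\|a\|$-Lipschitz and $-\dot u(t)\in Au(t)$ almost everywhere.

If $X$ is smooth and uniformly convex, then for all $s,L>0$ there is $\gamma>0$ such that ([18])

$$\|u\|,\|v\|\le L,\quad\|u-v\|\ge s\quad\Longrightarrow\quad\langle u-v,Ju-Jv\rangle\ge\gamma.\tag{2.1}$$

The *modulus of smoothness* of $X$, and the rate which we associate with it, are

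$$\rho(\tau):=\sup_{\|x\|=1,\ \|k\|\le\tau}\frac{\|x+k\|+\|x-k\|}{2}-1,\qquad\omega(\varepsilon):=\inf_{\tau>0}\frac{\varepsilon+\rho(\tau)}{\tau}.$$

The function $\omega$ is concave, nondecreasing and continuous on $\mathbb R_+$. Since $\rho(\tau)/\tau$ is nondecreasing, $X$ is uniformly smooth if and only if $\omega(0)=0$. Since $\rho(\tau)\ge\max(0,\tau-1)$, we have $\omega(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$. In an $L^p$ space of dimension at least two, with $1<p<\infty$ and $q:=\min(p,2)$, the modulus $\rho(\tau)$ is of order $\tau^q$ near $0$ ([14]). Hence $\omega(\varepsilon)$ is of order $\varepsilon^{1-1/q}$.

**Lemma 2.1.** *If $X$ is smooth and $\|u-w\|\le\varepsilon$, then $\min(\|w\|,\|j(u)-j(w)\|)\le4\omega(\varepsilon)$.*

*Proof.* Fix $\tau>0$. It suffices to show that $\|j(u)-j(w)\|\le4\rho(\tau)/\tau$ when $\|w\|>2\varepsilon/\tau$. After scaling, $\|w\|=1$ and $\|u-w\|\le\tau/2$. For $\|k\|\le\tau$ we have

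$$\|w+k\|\le2+2\rho(\tau)-\|w-k\|\le\langle w+k,j(w)\rangle+2\rho(\tau).$$

Hence every unit vector $e$ satisfies

$$\tfrac\tau2\langle e,j(u)\rangle\le\|u+\tfrac\tau2e\|-\|u\|\le\tfrac\tau2\langle e,j(w)\rangle+2\rho(\tau).\qquad\square$$

For $m>0$ we set

$$D_m(A):=\{x\in mU\mid Ax\cap mU\ne\emptyset\},\qquad K_m(A,B):=\overline{\operatorname{conv}}\,(D_m(A)-D_m(B)).$$

The next lemma leads from the convex set $K_m(A,B)$ back to the graphs.

**Lemma 2.2.** *Let $X$ be uniformly convex and $m,\eta>0$. There is $m'>0$, depending only on $X,m,\eta$, such that for all $A,B\in\mathfrak A(X)$ and $h\in K_m(A,B)$ there are $(y,a)\in A$ and $(z,b)\in B$ with*

$$\|y-z-h\|\le\eta,\qquad\|y\|,\|z\|\le m+\eta,\qquad\|a\|,\|b\|\le m'.$$

*Proof.* By [9, Thm. 2.1] there is a continuous, strictly increasing, convex function $g$ on $\mathbb R_+$ with $g(0)=0$ such that

$$g\Big(\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|\Big)\le\max_{i,k}\big(\|x_i-x_k\|-\|Tx_i-Tx_k\|\big)$$

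for every nonexpansive $T:mU\to X$ and every finite convex combination of points of $mU$. The map $T_t^A$ moves the points of $D_m(A)$ by at most $tm$. It therefore moves those of $\operatorname{conv}D_m(A)$ by at most $tm+g^{-1}(2tm)$, and the same holds for $B$. Choose $t$ so that this quantity is at most $\eta/3$.

Pick $y_1\in\operatorname{conv}D_m(A)$ and $z_1\in\operatorname{conv}D_m(B)$ with $\|y_1-z_1-h\|\le\eta/3$. Then take $y:=T^A_ty_1$, $z:=T^B_tz_1$, $a:=(y_1-y)/t$, $b:=(z_1-z)/t$ and $m':=\eta/t$. $\square$

Let $0<r\le1$, and let $Y$ be a closed linear subspace containing $\operatorname{dom}A-\operatorname{dom}B$. We call the pair $(A,B)$ *$(r,m)$-qualified in $Y$* if

$$rU\cap Y\subset K_m(A,B).$$

When $Y$ is not mentioned, $Y=X$. Comparing support functions gives the following cancellation rule, for $K$ closed and convex and $\alpha>\beta\ge0$:

$$\alpha U\subset\operatorname{cl}(K+\beta U)\quad\Longrightarrow\quad(\alpha-\beta)U\subset K.\tag{2.2}$$

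**Lemma 2.3.** *Let $A,B,A',B'\in\mathfrak A(X)$.*

(a) *If $Y:=\mathbb R_+\operatorname{conv}(\operatorname{dom}A-\operatorname{dom}B)$ is a closed linear subspace, then $(A,B)$ is $(r,m)$-qualified in $Y$ for some $r,m$.*

(b) *Let $(A,B)$ be $(r,m)$-qualified. Then $(A,B^h)$ is $(r/2,m+1)$-qualified if $\|h\|\le r/2$. So is $(A',B')$ if $d_m(A,A')<r/4$ and $d_m(B,B')<r/4$.*

*Proof.* (a) A nonempty convex set whose conical hull is a subspace contains $0$. So the increasing sets $K_m:=K_m(A,B)\subset Y$ eventually contain $0$, and $Y=\bigcup_{m\in\mathbb N}mK_m$. By Baire's theorem some $K_m$ has an interior point $w$ relative to $Y$. Since $-w\in nK_n$ for some $n\ge m$, the origin is interior to $K_n$ relative to $Y$.

(b) We have $K_{m+1}(A,B^h)\supset K_m(A,B)-h$. Moreover $D_m(A)\subset D_{m+1}(A')+\frac r4U$, and likewise for $B$, so (2.2) applies. $\square$

## 3. The sum theorem

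The following estimate plays the part that [17, Thm. 4.1] plays for monotone operators. It bounds each term of a sum by the sum itself, even when the two terms are evaluated at different points.

**Theorem 3.1.** *Let $X$ be smooth and uniformly convex, and let $A,B\in\mathfrak A(X)$ be $(r,m)$-qualified in $Y$. For every $R>0$ there is $c>0$, depending only on $X,r,m,R$, such that*

$$\|b\|\le c\,(1+\|a+b\|)\tag{3.1}$$

*whenever $(y,a)\in A$, $(z,b)\in B$, $b\in Y$, $\|y\|,\|z\|\le R$ and $\|y-z\|\le r/2$.*

*Proof.* Put $L:=R+m+1$, and let $\gamma$ be given by (2.1) for $s=r/4$. Put $\eta:=\min(r/4,\gamma/(4L))$, and let $m'$ be given by Lemma 2.2.

We may assume that $b\ne0$. Set $e:=b/\|b\|$. The vector $h:=y-z-\frac r2e$ belongs to $rU\cap Y$. Let $(y',a')\in A$ and $(z',b')\in B$ be associated with $h$ by Lemma 2.2. Then $u:=y-y'$ and $v:=z-z'$ satisfy

$$\|u\|,\|v\|\le L,\qquad\|u-v-\tfrac r2e\|\le\eta.$$

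In particular $\|u-v\|\ge r/4$, so that

$$\tfrac r2\langle e,Ju-Jv\rangle\ge\langle u-v,Ju-Jv\rangle-2L\eta\ge\gamma/2.$$

Accretivity gives $\langle a-a',Ju\rangle\ge0$ and $\langle b-b',Jv\rangle\ge0$. Therefore

$$\frac\gamma r\|b\|\le\langle b,Ju-Jv\rangle\le\langle a+b-a',Ju\rangle-\langle b',Jv\rangle\le L(\|a+b\|+2m').\qquad\square$$

We use the approximation scheme of Brezis, Crandall and Pazy [7] in its well-known accretive form ([4], [12]). Let $X$ be uniformly smooth, let $A,B\in\mathfrak A(X)$, and put $B_\lambda:=(I-T^B_\lambda)/\lambda$. The accretive operator $A+B_\lambda$ is m-accretive, because the inclusion $f\in y+t(A+B_\lambda)y$ says that $y$ is the fixed point of the strict contraction

$$y\mapsto T^A_{t\lambda/(t+\lambda)}\Big(\frac{\lambda f+tT^B_\lambda y}{t+\lambda}\Big).$$

Thus, for $f\in X$ and $t,\lambda>0$, there is a unique solution of

$$(y_\lambda,a_\lambda)\in A,\quad(z_\lambda,b_\lambda)\in B,\quad y_\lambda-z_\lambda=\lambda b_\lambda,\quad y_\lambda+t(a_\lambda+b_\lambda)=f.\tag{3.2}$$

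Note that $z_\lambda=T^B_\lambda y_\lambda$, and that $b_\lambda$ lies in every subspace containing $\operatorname{dom}A-\operatorname{dom}B$. This is why we shall need no projection onto $Y$.

**Lemma 3.2.** *Let $X$ be uniformly smooth, and fix $t$ and $f$. If $(y_\lambda)$ and $(b_\lambda)$ stay bounded as $\lambda\to0$, then $y_\lambda$ converges to some $x$. Along a sequence, $(a_\lambda,b_\lambda)$ converges weakly to a pair $(a,b)\in Ax\times Bx$ with $x+t(a+b)=f$.*

*Proof.* By accretivity,

$$\|y_\lambda-y_\mu\|^2\le t\langle b_\lambda-b_\mu,J(z_\lambda-z_\mu)-J(y_\lambda-y_\mu)\rangle.$$

The right side tends to $0$ as $\lambda,\mu\to0$, because $y_\lambda-z_\lambda\to0$ and $J$ is uniformly continuous on bounded sets. Reflexivity and demiclosedness give the rest. $\square$

**Proposition 3.3.** *Let $X$ be uniformly smooth, let $A,B\in\mathfrak A(X)$, and let $Y\supset\operatorname{dom}A-\operatorname{dom}B$ be a closed linear subspace. Assume that*

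(i) *$Bx\cap Y\ne\emptyset$ for some $x\in\operatorname{dom}A$;*

(ii) *for every $x\in X$ there are $s,c>0$ such that (3.1) holds whenever $(y,a)\in A$, $(z,b)\in B$, $b\in Y$ and $y,z\in x+sU$.*

*Then $A+B\in\mathfrak A(X)$.*

*Proof.* The set $W:=\{x+a+b\mid a\in Ax,\ b\in Bx\cap Y\}$ is nonempty by (i). It suffices to show that it is closed and open.

Suppose that $x_n+a_n+b_n\to f$, with $a_n\in Ax_n$ and $b_n\in Bx_n\cap Y$. Since $A+B$ is accretive, $(x_n)$ converges. By (ii), $(b_n)$ is bounded. Demiclosedness gives $f\in W$.

Now let $f_0=x_0+a_0+b_0\in W$. Replacing $(A,B)$ by $(A+b_0,B-b_0)$ preserves $W$ and the hypotheses, so we may assume that $b_0=0$. Then $T^B_\lambda x_0=x_0$ and $T_1^{A+B_\lambda}f_0=x_0$. Let $s$ be given by (ii) at $x_0$. For $t=1$ and $\|f-f_0\|\le s$, the points $y_\lambda,z_\lambda$ of (3.2) lie in $x_0+sU$. Hence $(b_\lambda)$ is bounded, and Lemma 3.2 gives $f\in W$. $\square$

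A qualified pair is not known in advance to have a common point of its domains. Most of the next proof is devoted to finding one, with bounds.

**Theorem 3.4.** *Let $X$ be uniformly convex and uniformly smooth, and let $A,B\in\mathfrak A(X)$. If*

$$\mathbb R_+\operatorname{conv}(\operatorname{dom}A-\operatorname{dom}B)\ \text{ is a closed linear subspace,}\tag{3.3}$$

*then $A+B\in\mathfrak A(X)$. More generally, if $(A,B)$ is $(r,m)$-qualified in some $Y$, then $A+B\in\mathfrak A(X)$ and $D_M(A)\cap D_M(B)\ne\emptyset$, where $M$ depends only on $X,r,m$.*

*Proof.* By Lemma 2.3(a) it suffices to prove the second assertion. Put $s:=r/8$, and let $c$ be the constant of Theorem 3.1 for $R=m+1$. By Lemma 2.1 we can choose $\eta\in(0,s/2]$ such that

$$\|w\|=s,\quad\|u-w\|\le(8c+1)\eta\quad\Longrightarrow\quad\|j(u)-j(w)\|\le\frac1{4c}.\tag{3.4}$$

Lemma 2.2 with $h=0$ yields $m'$ and points $(y_0,a_0)\in A$, $(z_0,b_0)\in B$ with

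$$\|y_0-z_0\|\le\eta,\qquad\|y_0\|\le m+\eta,\qquad\|a_0\|,\|b_0\|\le m'.$$

Put $t_0:=\min(s,s/(8m'))$ and fix $\lambda\in(0,\eta/m']$. For $t\in(0,t_0]$, let $y=y(t),z,a,b$ solve (3.2) with $f=y_0$. We have

$$\|T^B_\lambda y_0-y_0\|\le2\|y_0-z_0\|+\lambda m'\le3\eta.$$

Hence $\|a_0+B_\lambda y_0\|\le4\eta/\lambda$, and so

$$\|y-y_0\|\le4\eta t/\lambda,\qquad\|z-y_0\|\le\|y-y_0\|+3\eta.\tag{3.5}$$

If $\|y-y_0\|\le s$, then $\|y-z\|\le2s+3\eta\le r/2$ and $\|y\|,\|z\|\le m+1$. In that case Theorem 3.1 gives

$$t\|b\|\le c(t+\|y-y_0\|)\le2cs.\tag{3.6}$$

We claim that $\|y(t_0)-y_0\|<s$. Otherwise, by (3.5) and continuity, $\|y(t)-y_0\|=s$ for some $t\in(0,t_0]$. For this $t$, (3.5) gives $\lambda s/t\le4\eta$, and then (3.6) gives $\|y-z\|=\lambda\|b\|\le8c\eta$. Thus (3.4) applies to $w:=y-y_0$ and $u:=z-z_0$. By accretivity, $\langle a,j(w)\rangle\ge-m'$ and $\langle b,j(u)\rangle\ge-m'$. Consequently

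$$s=-t\langle a+b,j(w)\rangle\le2tm'+t\|b\|\,\|j(u)-j(w)\|\le\frac s4+\frac s2,$$

which is absurd.

So, for $t=t_0$ and all $\lambda\le\eta/m'$, the norms of $y$, $a$ and $b$ are at most

$$M:=\max\big(m+1,\ (2c+1)s/t_0\big).$$

Lemma 3.2 provides $x$, $a\in Ax$ and $b\in Bx\cap Y$ with the same bound. This proves the last assertion, and also condition (i) of Proposition 3.3. Condition (ii) follows from Theorem 3.1. $\square$

The Attouch–Brezis condition implies (3.3). For instance, in $L^p$ with $1<p<\infty$, it suffices that both domains contain all nonnegative functions of small norm.

Proposition 3.3 also relaxes the uniform convexity assumption in the theorem of Prüss.

**Corollary 3.5.** *Let $X$ be uniformly smooth, and assume that $J$ is a homeomorphism of $X$ onto $X^*$, as is the case if $X$ is locally uniformly convex. If $A,B\in\mathfrak A(X)$ and $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$, then $A+B\in\mathfrak A(X)$.*

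*Proof.* We verify (ii) with $Y=X$. Take $(x_0,a_0)\in A$ with $x_0\in\operatorname{int}\operatorname{dom}B$. On a uniformly smooth space, accretive operators are locally bounded in the interior of their domains [11]. So the values of $B$ are bounded by some $m$ on a ball $O\subset\operatorname{dom}B$ centered at $x_0$.

Fix $x\in X$. By continuity there is $s>0$ such that

$$z':=z-J^{-1}\big(J(y-x_0)-\xi\big)\in O\qquad\text{for }y,z\in x+sU,\ \|\xi\|\le s.$$

Given $(y,a)\in A$ and $(z,b)\in B$ with such $y,z$, take $\xi:=s\,j(b)$ and $b'\in Bz'$. Adding the inequalities $\langle a-a_0,J(y-x_0)\rangle\ge0$ and $\langle b-b',J(z-z')\rangle\ge0$, we get

$$s\|b\|\le(\|a+b\|+\|a_0\|+m)(\|x-x_0\|+2s).\qquad\square$$

## 4. Convergence results

We first measure how far accretivity can fail at a point close to the graph.

**Lemma 4.1.** *Let $X$ be smooth, let $A$ be accretive, and let $(x',a')\in A$. If $d((x,a),A)\le\varepsilon\le1$ and $\|x'-x\|>4\omega(\varepsilon)$, then*

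$$\langle a-a',j(x'-x)\rangle\le(1+4\|a-a'\|)\,\omega(\varepsilon).$$

*Proof.* Take $\varepsilon'>\varepsilon$ with $\|x'-x\|>4\omega(\varepsilon')$, and take $(y,v)\in A$ within $\varepsilon'$ of $(x,a)$. By Lemma 2.1, $\|j(x'-y)-j(x'-x)\|\le4\omega(\varepsilon')$. Since $\langle v-a',j(x'-y)\rangle\le0$, we get

$$\langle a-a',j(x'-x)\rangle\le\varepsilon'+4\|a-a'\|\,\omega(\varepsilon').$$

Let $\varepsilon'\downarrow\varepsilon$ and use $\varepsilon\le\omega(\varepsilon)$. $\square$

**Theorem 4.2.** *Let $X$ be uniformly convex and uniformly smooth, let $0<r\le1$, and let $m,R>0$. There are $R',c>0$, depending only on $X,r,m,R$, with the following property. Suppose that $A,B,A',B'\in\mathfrak A(X)$, that $(A,B)$ is $(r,m)$-qualified, and that*

$$\varepsilon:=\max\big(d_{R'}(A,A'),\,d_{R'}(B,B')\big)<r/4.$$

*Then $C:=A+B$ and $C':=A'+B'$ are m-accretive, and*

$$d_R(C,C')\le c\,\omega(\varepsilon).\tag{4.1}$$

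*Moreover, for $x\in D_R(C)$, $x'\in D_R(C')$ and $0\le t\le R$,*

$$\|S^C(t)x-S^{C'}(t)x'\|\le\|x-x'\|+c\,\omega(\varepsilon).\tag{4.2}$$

*Proof.* Let $M$ be the constant of Theorem 3.4 for $(r/2,m+1)$, and put $R_1:=4R+4M+R^2$. By Theorem 3.1 we can choose $R'\ge\max(m,R_1)$ so that, for any $(r/2,m+1)$-qualified pair, values $a,b$ of the two operators at a point $x$ satisfy

$$\|x\|,\|a+b\|\le R_1\quad\Longrightarrow\quad\|a\|,\|b\|\le R'.$$

By Lemma 2.3(b), both of our pairs are $(r/2,m+1)$-qualified. Hence $C,C'\in\mathfrak A(X)$. Let $(x,v)\in C$ and $(x',v')\in C'$ have norm at most $R_1$. Decompose $v$ and $v'$, and apply Lemma 4.1 to $A'$ and to $B'$. This gives

$$\|x'-x\|>4\omega(\varepsilon)\quad\Longrightarrow\quad\langle v-v',j(x'-x)\rangle\le(2+16R')\,\omega(\varepsilon).\tag{4.3}$$

Given $(x,v)\in C$ of norm at most $R$, choose $(x',v')\in C'$ with $x'+v'=x+v$. The graph $C'$ contains a point $(x_0,v_0)$ with $\|x_0\|\le M$ and $\|v_0\|\le2M$. So $\|x'-x_0\|\le2R+3M$, and $(x',v')$ has norm at most $R_1$. Since $v-v'=x'-x$, (4.3) yields

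$$\|v-v'\|=\|x'-x\|\le(4+16R')\,\omega(\varepsilon).$$

Exchanging the two pairs completes the proof of (4.1).

For (4.2), let $u(t):=S^C(t)x$ and $\tilde u(t):=S^{C'}(t)x'$. For almost every $t\le R$, the points $(u,-\dot u)\in C$ and $(\tilde u,-\dot{\tilde u})\in C'$ have norm at most $R_1$. By (4.3), the Lipschitz function $\|\tilde u-u\|$ has derivative at most $(2+16R')\omega(\varepsilon)$ at almost every time at which it exceeds $4\omega(\varepsilon)$. Integration gives (4.2). $\square$

**Corollary 4.3.** *Let $X$ be uniformly convex and uniformly smooth. Let $A,B,A_n,B_n\in\mathfrak A(X)$, with $(A_n)\xrightarrow{b}A$ and $(B_n)\xrightarrow{b}B$. If $X=\mathbb R_+(\operatorname{dom}A-\operatorname{dom}B)$, then $A+B\in\mathfrak A(X)$, eventually $A_n+B_n\in\mathfrak A(X)$, and $(A_n+B_n)\xrightarrow{b}A+B$.*

This follows from Lemma 2.3(a) and Theorem 4.2. The condition on the domains is necessary for the conclusion to hold for all such sequences. Indeed, if it fails, there are $h_n\to0$ outside $\operatorname{dom}A-\operatorname{dom}B$, and then $A+B^{h_n}$ is empty.

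In a Hilbert space, Corollary 4.3 is [17, Cor. 5.4], and quantitative estimates under an interiority condition go back to [2].

For graph convergence, the same condition on the limit pair is not enough. In $\ell^2$, let $X_n:=\operatorname{span}(e_1,\dots,e_n)$. The normal cones to $X_n$ and to $X_n+e_{n+1}/n$ both converge to the zero operator, while their sums are empty. A uniform condition on the sequence does suffice.

**Theorem 4.4.** *Let $X$ be uniformly convex and uniformly smooth, and let $A_n\to A$ and $B_n\to B$ in $\mathfrak A(X)$ in the graph sense. Suppose that all pairs $(A_n,B_n)$ are $(r,m)$-qualified, with the same $r,m$. Then $A+B$ and all $A_n+B_n$ are m-accretive, and $A_n+B_n\to A+B$ in the graph sense.*

*Proof.* We first show that $(A,B)$ is qualified. Let $\|h\|\le r/2$. By Lemma 2.3(b) and Theorem 3.4 there are points $x_n\in D_M(A_n)\cap D_M(B_n^h)$, with $M\ge1$ independent of $n$ and $h$. The convex function $\varphi(y):=\limsup_n\|x_n-y\|$ attains its minimum $\alpha\le M$ at some $x\in2MU$. For $0<t\le1$ and $y:=T_t^Ax$, convergence of the resolvents gives $\varphi(y)\le\alpha+tM$.

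Suppose that $\|y-x\|\ge r/8$, and put $\beta:=\alpha+2tM$. Then $r/16\le\beta\le3M$. If $\delta$ is the modulus of convexity of $X$, we obtain

$$\alpha\le\varphi\big(\tfrac12(x+y)\big)\le\beta\Big(1-\delta\big(\tfrac r{24M}\big)\Big)\le\alpha+2tM-\tfrac r{16}\,\delta\big(\tfrac r{24M}\big).$$

This is impossible for a sufficiently small $t$, independent of $h$. For that $t$ we have $\|T^A_tx-x\|<r/8$, and likewise $\|T_t^{B^h}x-x\|<r/8$. Hence, with $m':=2M+1+1/t$,

$$h\in D_{m'}(A)-D_{m'}(B)+\tfrac r4U.$$

By (2.2), $(A,B)$ is $(r/4,m')$-qualified. So all the sums are m-accretive.

Given $f\in X$, write $f=x+a+b=x_n+a_n+b_n$, with $a\in Ax$, $b\in Bx$, $a_n\in A_nx_n$ and $b_n\in B_nx_n$. These sequences are bounded, by Theorems 3.4 and 3.1. Moreover

$$\varepsilon_n:=\max\big(d((x,a),A_n),\,d((x,b),B_n)\big)\to0.$$

As in the proof of (4.1), Lemma 4.1 gives $\|x_n-x\|=O(\omega(\varepsilon_n))$. Thus the resolvents converge. $\square$

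## 5. The role of the geometry

Let $l\ne0$, and let $\phi$ be a functional of norm one with $\phi(l)=\|l\|$. The linear operator

$$N(l,\phi):=\mathbb Rl\times\ker\phi$$

is m-accretive, since all its resolvents equal the norm-one projection onto $\mathbb Rl$ along $\ker\phi$.

If two distinct functionals $\phi,\phi'$ norm $l$, then $N(l,\phi)+N(l,\phi')=\mathbb Rl\times X$ is not accretive. If one functional $\phi$ norms two distinct unit vectors $l,l'$, then $N(l,\phi)+N(l',\phi)=\{0\}\times\ker\phi$ is not m-accretive. Both pairs satisfy (3.3). Thus, in finite dimensions, the sum theorem under (3.3) holds exactly for the smooth and strictly convex norms.

The next lemma accounts for the rate in (4.1). Recall that $\rho(\tau)\ge\sqrt{1+\tau^2}-1$ when $\dim X\ge2$ ([14]).

**Lemma 5.1.** *Let $\dim X\ge2$ and $0<\varepsilon\le\rho(1/8)$. There are a plane $E\subset X$ and $A,B,B'\in\mathfrak A(E)$ with the following properties.*

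(a) *$A$ is linear, $B$ and $B'$ are everywhere defined, and $\|b\|\le2\|x\|$ for $(x,b)\in B\cup B'$.*

(b) *The graph of $B'$ is a translate of that of $B$ by a vector of norm $2\varepsilon$.*

(c) *Some point of $A+B$ of norm at most $2$ is at distance at least $\omega(\varepsilon)/24$ from $A+B'$.*

*Proof.* Take $\tau\le1/8$ with $\rho(\tau)=\varepsilon$, and unit vectors $x_0,e$ with

$$\|x_0+\tau e\|+\|x_0-\tau e\|\ge2+\varepsilon.$$

They span a plane $E$. Let $l,l'$ be the normalizations of $x_0+\tau e$ and $x_0-\tau e$, with norming functionals $\phi,\phi'\in E^*$. Then

$$\|l-l'\|\le4\tau,\qquad\phi(l'),\,\phi'(l)\ge\tfrac12,\qquad(\phi-\phi')(e)\ge\varepsilon/\tau.$$

Choose a unit vector $v\in\ker\phi'$ with $\kappa:=\phi(v)\ge0$, and write $x=\phi'(x)l'+\psi(x)v$ for $x\in E$. We have $\|\psi\|\le2$ and $|\psi(l)|=|\psi(l-l')|\le8\tau\le1$. From $1=\phi'(l)\phi(l')+\psi(l)\kappa$ we get $1-\phi(l')\le\kappa$. Hence

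$$\varepsilon/\tau\le\phi'(e)\big(\phi(l')-1\big)+\psi(e)\kappa\le3\kappa.\tag{5.1}$$

For $\theta\in\mathbb R$, with $\operatorname{sgn}0:=[-1,1]$, define

$$G_\theta x:=x+|\phi'(x)|\operatorname{sgn}(\psi(x)-\theta)\,v.$$

This operator is accretive. Indeed, let $\sigma,\tilde\sigma$ be values of the sign at $x,\tilde x$, and put $w:=x-\tilde x$. Then $(\sigma-\tilde\sigma)\psi(w)\ge0$, and each convex function $s\mapsto\|\alpha l'+sv\|$ is minimal at $0$. Therefore

$$\big\|(1+t)w+t|\phi'(x)|(\sigma-\tilde\sigma)v\big\|\ge(1+t)\|w\|.$$

The remaining term $t(|\phi'(x)|-|\phi'(\tilde x)|)\tilde\sigma v$ has norm at most $t\|w\|$. The inclusion $f\in x+G_\theta x$ gives $\phi'(x)=\phi'(f)/2$, and then reduces to a solvable scalar inclusion for $\psi(x)$. So $G_\theta\in\mathfrak A(E)$.

Take $A:=N(l,\phi)$, $B:=G_{\psi(l)-\varepsilon}$ and $B':=G_{\psi(l)+\varepsilon}$. Property (a) is clear, and (b) holds with the vector $(2\varepsilon v,2\varepsilon v)$.

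Put $b:=l+\phi'(l)v$. Then $(l,b)\in A+B$ and $\phi(b)\ge1+\kappa/2$. Let $(sl,y)\in A+B'$ be at distance $d$ from $(l,b)$. If $d<\varepsilon/(8\tau)$, then $\psi(sl)<\psi(l)+\varepsilon$, so $\phi(y)\le s\le1+d$. It follows that $d\ge\phi(b-y)\ge\kappa/2-d$, that is, $d\ge\kappa/4$. By (5.1), in all cases

$$d\ge\frac{\varepsilon}{12\tau}\ge\frac{\omega(\varepsilon)}{24}.\qquad\square$$

If $A_n\in\mathfrak A(E_n)$ and $0\in A_n0$, then the coordinatewise operator $\prod A_n$ is m-accretive on any $\ell^p$-sum of the $E_n$, because its resolvents act coordinatewise.

**Theorem 5.2.** *The statement of Corollary 4.3 holds in every closed subspace of $\ell^2(X)$ if and only if $X$ is uniformly convex and uniformly smooth. More precisely:*

(a) *If $X$ is not uniformly convex, there are a closed subspace $Z$ of $\ell^2(X)$ and linear $A,B\in\mathfrak A(Z)$ such that $\operatorname{dom}A-\operatorname{dom}B=Z$ and $A+B\notin\mathfrak A(Z)$.*

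(b) *If $X$ is not uniformly smooth, there are a closed subspace $Z$ of $\ell^2(X)$ and $A,B,B^{(n)}\in\mathfrak A(Z)$ such that $B$ and the $B^{(n)}$ are everywhere defined, $(B^{(n)})\xrightarrow{b}B$, and $(A+B^{(n)})$ does not boundedly converge to $A+B$.*

*Proof.* If $X$ is uniformly convex and uniformly smooth, so is every closed subspace of $\ell^2(X)$, by [10] and duality. It remains to prove (a) and (b).

(a) Take unit vectors $x_n,y_n$ with $\|x_n-y_n\|\ge\delta>0$ and $\|x_n+y_n\|\to2$. By convexity, the norms of

$$l_n:=(2x_n+y_n)/3,\qquad l_n':=(x_n+2y_n)/3$$

tend to $1$. Let $\phi_n,\phi_n'$ be norming functionals for these vectors on $E_n:=\operatorname{span}(x_n,y_n)$. Their values at $x_n$ and at $y_n$ tend to $1$.

For $w=sx_n+ty_n=(s+t)y_n+s(x_n-y_n)$ we have

$$|s+t|\le\|w\|+o(1)(|s|+|t|),\qquad\delta|s|\le\|w\|+|s+t|.$$

After discarding finitely many indices, it follows that $|s|+|t|\le c\|w\|$ with $c$ independent of $n$. This has two consequences. First, $\|\phi_n-\phi_n'\|\to0$. Second, the $\ell^2$-sum $Z$ of the $E_n$ is the direct sum of the domains of

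$$A:=\prod N(l_n,\phi_n),\qquad B:=\prod N(l_n',\phi_n').$$

If $A+B$ were m-accretive, we would therefore have $A0+B0=Z$. The open mapping theorem would give bounded sequences $a_n\in\ker\phi_n$ and $b_n\in\ker\phi_n'$ with $x_n=a_n+b_n$. Then $\phi_n(x_n)=(\phi_n-\phi_n')(b_n)\to0$, a contradiction.

(b) Apply Lemma 5.1 with $\varepsilon_n\to0$, obtaining $E_n,A_n,B_n,B_n'$. On the $\ell^2$-sum $Z$ of the $E_n$, put $A:=\prod A_n$ and $B:=\prod B_n$. Let $B^{(n)}$ be obtained from $B$ by replacing the $n$th factor by $B_n'$. The operators $B,B^{(n)}$ are everywhere defined, and for every $R$,

$$d_R(B,B^{(n)})\le2\varepsilon_n,\qquad d_2(A+B,A+B^{(n)})\ge\frac{\omega(\varepsilon_n)}{24}.\tag{5.2}$$

For the second inequality, use the point of Lemma 5.1(c) in the $n$th coordinate and $0$ in the others. Since $\omega(0)>0$, the sums do not converge. $\square$

The same construction, applied to $X=\ell^p_2$ with an $\ell^p$-sum, gives (5.2) for a fixed qualified pair on $\ell^p$. So for $1<p<\infty$ the Hölder exponent $\min(1/2,\,1-1/p)$ furnished by (4.1) is optimal in $\ell^p$.

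If $X$ in (a) is uniformly smooth and strictly convex, then $Z$ is uniformly smooth and locally uniformly convex. By Corollary 3.5, the interiority condition ensures m-accretivity of sums in $Z$, whereas the Attouch–Brezis condition does not. No such distinction occurs for monotone operators on reflexive spaces.

Part (b) concerns convergence only. We do not know whether uniform smoothness can be weakened to smoothness in Theorem 3.4.

We now justify the remark on $L^p$ made in the introduction. It reflects the known scarcity of nonexpansive retracts in these spaces; compare [5].

**Proposition 5.3.** *Let $X=L^p(0,1)$ with $1<p<\infty$, $p\ne2$. If the domain of $A\in\mathfrak A(X)$ has an interior point, then $\operatorname{dom}A=X$.*

*Proof.* By Lemma 2.2 with $B=\{0\}\times X$, the set $C:=\operatorname{cl}\operatorname{dom}A$ is convex. If $C=X$, then $\operatorname{conv}\operatorname{dom}A=X$, being dense, convex and of nonempty interior. Theorem 3.4 with $B=\{x\}\times X$ then shows that every $x$ belongs to $\operatorname{dom}A$.

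Suppose that $C\ne X$. By Mazur's theorem, $C$ has a unique supporting hyperplane at some boundary point $x_0$. The closure of $\mathbb R_+(C-x_0)$ is then a half-space $\{\ell\le0\}$.

Take $w_n\to x_0$ outside $C$, and put $t_n:=d(w_n,C)/n$, $x_n:=T^A_{t_n}w_n$ and $a_n:=(w_n-x_n)/t_n\in Ax_n$. Then $x_n\to x_0$ and $\|a_n\|\ge n$. We may assume that $e_n:=a_n/\|a_n\|\rightharpoonup e$. By accretivity,

$$\langle e_n,J(y-x_0)\rangle\le o(1)\qquad(y\in\operatorname{dom}A).$$

This holds uniformly on a ball $O\subset\operatorname{dom}A$ on which $A$ is bounded [11]. The set $J(O-x_0)$ contains a ball, with center $\xi$ and radius $\delta>0$ say. Hence $\langle e_n,\xi\rangle\le-\delta+o(1)$, and so $e\ne0$. Also $\langle e,Jw\rangle\le0$ whenever $\ell(w)\le0$. Since $J$ is odd,

$$\int\ell w=0\quad\Longrightarrow\quad\int e\,|w|^{p-1}\operatorname{sign}w=0.$$

Choose a measurable set $S$ with $\int_Se\ne0$. By Lyapunov's convexity theorem, some $S_1\subset S$ carries one third of both $\int_Se$ and $\int_S\ell$. For $w:=2\cdot1_{S_1}-1_{S\setminus S_1}$ the first integral vanishes, while the second equals $\frac13(2^{p-1}-2)\int_Se\ne0$. This is a contradiction. $\square$

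## 6. Applications

In this section $X$ is uniformly convex and uniformly smooth.

We begin with partial operators. Let $P$ be a linear projection of norm one from $X$ onto a subspace $Z$, for instance a coordinate projection or a conditional expectation in $L^p$. With $F\in\mathfrak A(X)$ we associate

$$F_P:=\{(x,Pv)\mid(x,v)\in F,\ x\in Z\}.$$

**Corollary 6.1.** *Let $Y:=\mathbb R_+\operatorname{conv}(\operatorname{dom}F-Z)$. If $Y$ is a closed linear subspace, then $F_P\in\mathfrak A(Z)$. If $Y=X$ and $(F_n)\xrightarrow{b}F$ in $\mathfrak A(X)$, then eventually $(F_n)_P\in\mathfrak A(Z)$, and $((F_n)_P)\xrightarrow{b}F_P$.*

*Proof.* The operator $N:=Z\times\ker P$ is m-accretive. We have $F_P\subset F+N$, and the nonexpansive map $(x,v)\mapsto(x,Pv)$ retracts $F+N$ onto $F_P$. So m-accretivity and bounded convergence pass from the sums to the partial operators. Apply Theorems 3.4 and 4.2. $\square$

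This is the accretive analogue of [17, Thm. 4.3]. Take $F:=A_1\times\dots\times A_k$ on the $\ell^2$-sum $X^k$, and let $P$ be the averaging projection onto the diagonal. Then $F_P$ is identified with $(A_1+\dots+A_k)/k$, and we obtain the following.

**Corollary 6.2.** *Let $A_1,\dots,A_k\in\mathfrak A(X)$ and*

$$Y:=\mathbb R_+\operatorname{conv}\{(x_2-x_1,\dots,x_k-x_1)\mid x_i\in\operatorname{dom}A_i\}.$$

*If $Y$ is a closed linear subspace of $X^{k-1}$, then $A_1+\dots+A_k\in\mathfrak A(X)$. If $Y=X^{k-1}$, then addition on $\mathfrak A(X)^k$ is continuous at $(A_1,\dots,A_k)$ for bounded convergence.*

The next statement is known for monotone operators on reflexive spaces [20].

**Corollary 6.3.** *For $A,B\in\mathfrak A(X)$, the interior of $\operatorname{dom}A-\operatorname{dom}B$ equals the algebraic interior of its convex hull. In particular, it is convex.*

*Proof.* Let $h$ belong to that algebraic interior. By Lemma 2.3, the pair $(A,B^{h'})$ is qualified for all $h'$ near $h$. By Theorem 3.4, each such $h'$ belongs to $\operatorname{dom}A-\operatorname{dom}B$. The other inclusion is obvious. $\square$

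Product formulas for sums that are assumed to be m-accretive are classical ([8], [13]). The qualification condition supplies that assumption, together with a uniform rate.

**Corollary 6.4.** *Let $A,B\in\mathfrak A(X)$ with $X=\mathbb R_+(\operatorname{dom}A-\operatorname{dom}B)$. For every $R>0$ there is $c>0$ such that*

$$\big\|(T^A_{t/n}T^B_{t/n})^nx-S^{A+B}(t)x\big\|\le c\,\omega(1/n)$$

*for all $x\in D_R(A+B)$, $0<t\le R$ and $n\ge1$.*

*Proof.* Let $(A,B)$ be $(r,m)$-qualified. All constants below depend only on $X,r,m,R$. By Theorem 3.1 there are $a\in Ax$ and $b\in Bx$ with $\|a\|+\|b\|\le L$. Put $\lambda:=t/n$, $x_0:=x$, $z_k:=T^B_\lambda x_k$ and $x_{k+1}:=T^A_\lambda z_k$. Then

$$a_k:=(z_k-x_{k+1})/\lambda\in Ax_{k+1},\qquad b_k:=(x_k-z_k)/\lambda\in Bz_k.$$

By nonexpansiveness, $\|z_0-x\|$, $\|x_{k+1}-x_k\|$ and $\|z_{k+1}-z_k\|$ are at most $\lambda L$. So the points involved stay in a fixed ball, and

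$$\|a_k+b_k\|\le L,\qquad\|a_0\|\le2L,\qquad\|a_{k+1}-a_k\|\le2L.$$

By Theorem 3.1 there is $L'\ge2L$ such that $\lambda\|a_k\|\le r/2$ implies $\|a_k\|\le L'$. We may assume that $n$ is so large that $(L'+2L)R/n\le r/2$, since the remaining values of $n$ are covered by enlarging $c$. Induction then gives $\|a_k\|\le L'$ for all $k<n$.

Let $y(\cdot)$ be the piecewise affine function with $y(k\lambda)=x_k$. On the $k$th interval, $-\dot y=a_k+b_k$, and the points $(y,a_k)$ and $(y,b_k)$ are within $\varepsilon:=\lambda(L+L')$ of $A$ and $B$ respectively. For $u:=S^{A+B}(\cdot)x$, Theorem 3.1 bounds both terms of any decomposition of $-\dot u$ in $Au+Bu$. As in the proof of (4.2), Lemma 4.1 yields $\|y(t)-u(t)\|\le c\,\omega(\varepsilon)$. The concavity of $\omega$ gives the stated form. $\square$

## References

[1] H. Attouch, *On the maximality of the sum of two maximal monotone operators*, Nonlinear Anal. 5 (1981), 143–147.

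[2] H. Attouch, A. Moudafi and H. Riahi, *Quantitative stability analysis for maximal monotone operators and semi-groups of contractions*, Nonlinear Anal. 21 (1993), 697–723.

[3] H. Attouch, H. Riahi and M. Théra, *Somme ponctuelle d'opérateurs maximaux monotones*, Serdica Math. J. 22 (1996), 267–292.

[4] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, Leyden, 1976.

[5] B. Beauzamy and B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Funct. Anal. 24 (1977), 107–139.

[6] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906 (2026).

[7] H. Brezis, M. G. Crandall and A. Pazy, *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. 23 (1970), 123–144.

[8] H. Brezis and A. Pazy, *Convergence and approximation of semigroups of nonlinear operators in Banach spaces*, J. Funct. Anal. 9 (1972), 63–74.

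[9] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math. 38 (1981), 304–314.

[10] M. M. Day, *Some more uniformly convex spaces*, Bull. Amer. Math. Soc. 47 (1941), 504–507.

[11] P. M. Fitzpatrick, P. Hess and T. Kato, *Local boundedness of monotone-type operators*, Proc. Japan Acad. 48 (1972), 275–277.

[12] T. Kato, *Accretive operators and nonlinear evolution equations in Banach spaces*, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., Providence, 1970, 138–161.

[13] Y. Kobayashi, *Product formula for nonlinear contraction semigroups in Banach spaces*, Hiroshima Math. J. 17 (1987), 129–140.

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[15] T. Pennanen, J. Revalski and M. Théra, *Graph-distance convergence and uniform local boundedness of monotone mappings*, Proc. Amer. Math. Soc. 131 (2003), 3721–3729.

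[16] T. Pennanen, R. T. Rockafellar and M. Théra, *Graphical convergence of sums of monotone mappings*, Proc. Amer. Math. Soc. 130 (2002), 2261–2269.

[17] J.-P. Penot and C. Zălinescu, *On the convergence of maximal monotone operators*, Proc. Amer. Math. Soc. 134 (2006), 1937–1946.

[18] J. Prüss, *A characterization of uniform convexity and applications to accretive operators*, Hiroshima Math. J. 11 (1981), 229–234.

[19] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[20] S. Simons, *Minimax and Monotonicity*, Lecture Notes in Math. 1693, Springer, Berlin, 1998.

[21] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).
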